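# A Sharp Threshold for Spectral Bisection in Two-Sided Semirandom Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral bisection splits a graph by the signs of the second eigenvector of its Laplacian. Bhaskara, Jha, Kapralov, Manoj, Mazzali and Wrzos-Kaminska showed that, with the unnormalized Laplacian, it still recovers the communities of a stochastic block model when an adversary raises the internal edge probabilities by a bounded factor. Their theorem requires all crossing edges to have the same probability.

We let the adversary change both kinds of probabilities before the graph is sampled. Internal probabilities are arbitrary in $[p,1]$ and crossing probabilities are arbitrary in $[r,q]$. We prove exact recovery whenever $n(p+r-2q)\ge(2+\varepsilon)\sqrt{n(p+r)\log n}$, and we show that the constant $2$ is optimal. At logarithmic degrees we determine the sharp threshold. For $r=0$ and $nq\ge\log n$ it is $n\big(\frac p2-q-q\log\frac p{2q}\big)=\log n$ with $p>2q$. The threshold equals the information-theoretic one when $r=q$, and is strictly worse whenever $r<q$.

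## 1 Introduction

In the symmetric stochastic block model $\mathsf{SSBM}(n,p,q)$, the vertices form two hidden communities $P_1,P_2$ of size $n/2$. Each pair inside a community (an *internal* pair) is an edge with probability $p$, and each other pair (a *crossing* pair) is an edge with probability $q<p$, independently. *Exact recovery* means finding $\{P_1,P_2\}$ from the graph. For $p=a\log n/n$ and $q=b\log n/n$, its threshold is $\sqrt a-\sqrt b=\sqrt2$ [ABH16, MNS16]. The following algorithm attains this threshold [DLS21].

> **Algorithm 1 (unnormalized spectral bisection).** Form the Laplacian $L$ of the graph. Compute an eigenvector $u\perp\mathbf 1$ for its second smallest eigenvalue. Output $\{v:u_v<0\}$ and its complement.

Semirandom models test whether such a guarantee depends on the exact form of the distribution. An adversary may make internal edges more likely and crossing edges less likely. Semidefinite programming tolerates both changes [FK01].

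Bhaskara et al. [BJK+24] proved that Algorithm 1 tolerates a limited form of the first change. In their main theorem, internal probabilities lie in $[p,\bar p]$, the ratio $\bar p/(p-q)$ is a constant, and every crossing probability equals $q$. They obtain exact recovery when
$$n(p-q)\ge C\big(\sqrt{n\bar p\log n}+\log n\big)\tag{1.1}$$
for a large constant $C$. They leave open what happens when crossing edges can be removed, and whether the cap $\bar p$ is needed. Removing crossing edges is the larger departure, because it moves the second eigenvector of the expected Laplacian.

**Question 1.** *When does Algorithm 1 achieve exact recovery if an adversary may both raise internal probabilities and lower crossing probabilities?*

**Main contributions.** We let internal probabilities range over $[p,1]$ and crossing probabilities over $[r,q]$.

- We prove exact recovery at all densities under a gap condition on $p+r-2q$. The case $r=q$ contains the main theorem of [BJK+24], with no cap $\bar p$.
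- At logarithmic degrees we find the sharp threshold. It is strictly above the information-theoretic threshold as soon as $r<q$.
- At higher degrees we show that the constant in the gap condition is optimal. For $r=0$ and $\log n\ll np\ll n$, the critical ratio $p/q$ is exactly $2$.

**Outline.** Section 2 states the model and the results. Section 3 sketches the analysis and discusses earlier work. Appendix A contains the proofs.

## 2 Models and main results

**Matrices related to graphs.** Let $n=2m$ and $V=P_1\cup P_2$. Let $\sigma$ be the vector equal to $1$ on $P_1$ and $-1$ on $P_2$. For a symmetric matrix $X$, put $L(X)=\operatorname{diag}(X\mathbf 1)-X$. This is linear in $X$ and does not depend on the diagonal of $X$. It is positive semidefinite when $X$ has nonnegative entries. The sampled graph has adjacency matrix $A$ and Laplacian $L=L(A)$.

Eigenvalues are listed in increasing order. A *Fiedler vector* is an eigenvector for $\lambda_2$ that is orthogonal to $\mathbf 1$. We call a vector $x$ *calibrated* if $x\perp\mathbf 1$ and $\langle x,\sigma\rangle=n$. Equivalently, the entrywise product $\sigma\circ x$ has average $1$ on each community.

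As in [BJK+24], an algorithm is *strongly consistent* on a distribution if it outputs $\{P_1,P_2\}$ with probability at least $1-1/n$. It *fails* on a graph if it outputs anything else.

### 2.1 Two-sided nonhomogeneous stochastic block model

**Model 1.** Let $0\le r\le q<p\le1$. The family $\mathsf{TSBM}(n,p,q,r)$ consists of all distributions in which each pair $vw$ is an edge independently with some probability $p_{vw}$, where
$$p_{vw}\in[p,1]\ \text{ for internal pairs},\qquad p_{vw}\in[r,q]\ \text{ for crossing pairs}.$$

The choice $r=0$ allows every monotone change to the probabilities of $\mathsf{SSBM}(n,p,q)$. Throughout, we write
$$\gamma=p+r-2q,\qquad \rho=\frac{q-r}{p-q},\qquad\text{so that}\quad\gamma=(1-\rho)(p-q).$$

**Theorem 1.** *Fix $C>2$ and suppose that*
$$n(p+r-2q)\ge C\sqrt{n(p+r)\log n}.\tag{gap condition}$$
*Then on every $\mathcal D\in\mathsf{TSBM}(n,p,q,r)$, Algorithm 1 fails with probability at most $n^{1-C^2/4+o(1)}$. The $o(1)$ depends only on $n$ and $C$. In particular, for $C=3$ the algorithm is strongly consistent once $n$ exceeds an absolute constant.*

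We prove Theorem 1 in Appendix A.5. For $r=q$, condition (1.1) with constant $3\sqrt2$ implies our gap condition with $C=3$. Theorem 1 needs no assumption on $\bar p$ or on $p/(p-q)$, and it allows any number of internal edges to be planted before sampling.

### 2.2 The sharp threshold at logarithmic degrees

The threshold is the smaller of two exponents. For $0\le x\le\mu$, let $h(\mu,x)=\mu-x-x\log(\mu/x)$, with $h(\mu,0)=\mu$. Let $h(\mu,x)=0$ for $x>\mu$.

Call a symmetric matrix $X$ *admissible* for $(p,q,r)$ if its index set is split into halves $P_1,P_2$, its internal entries are at least $p$, and its crossing entries lie in $[r,q]$. It may have any even order, and its entries may exceed $1$. If $\gamma>0$, then $L(X)$ has a unique calibrated Fiedler vector $u$, and $y=\sigma\circ u$ is positive (Lemma A.3). Put
$$\Psi_X(t)=\frac p2\operatorname*{avg}_{w\in P_1}\big(1-e^{-ty_w}\big)+\frac q2\operatorname*{avg}_{w\in P_2}\big(1-e^{ty_w}\big).$$

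**Definition 2.1.** For $q>0$, the *degree exponent* and the *vote exponent* are
$$I_{\deg}(p,q,r)=h\Big(\frac{p+r}2,\,q\Big),\qquad I_{\rm vote}(p,q,r)=\inf_{X\text{ admissible}}\ \sup_{t\ge0}\Psi_X(t),$$
with $I_{\rm vote}=0$ if $\gamma\le0$. Let $I=\min\{I_{\deg},I_{\rm vote}\}$ and $I_0=\frac12(\sqrt p-\sqrt q)^2$.

All four quantities are homogeneous of degree one in $(p,q,r)$.

**Theorem 2.** *Fix $a>b>0$ and $c\in[0,b]$, and let $(p,q,r)=(a,b,c)\log n/n$.*

1. *If $I(a,b,c)>1$, then Algorithm 1 fails with probability at most $n^{-\Omega(1)}$, uniformly over $\mathsf{TSBM}(n,p,q,r)$.*
2. *If $I(a,b,c)<1$, then on some $\mathcal D\in\mathsf{TSBM}(n,p,q,r)$ it fails with probability $1-o(1)$.*

The two parts are proved in Appendices A.5 and A.6. The next proposition, proved in Appendix A.2, evaluates $I$.

**Proposition 2.2.** *Let $q>0$ and $\gamma>0$.*

1. *We have $(1-\rho^2)I_0\le I_{\rm vote}\le I_0$. The second inequality is strict if $r<q$.*
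2. *If $\rho\ge1/6$, then $I=I_{\deg}$.*
3. *If $\rho=0$, then $I=I_0$.*

So $I$ has a closed form unless $0<\rho<1/6$, and in that range part 1 determines it within a factor $35/36$. For the unrestricted adversary we get the following.

**Corollary 2.3.** *For $c=0$ and $b\ge4/5$, the threshold in Theorem 2 is the unique $a>2b$ with*
$$\frac a2-b-b\log\frac a{2b}=1.$$

*Proof.* If $a\le7b$, then $I=I_{\deg}$. If $a>7b$, then $I_{\rm vote}\ge\frac{35}{36}(4-\sqrt7)b>1$. In both cases $I-1$ has the sign of $I_{\deg}-1$. ∎

Semidefinite programming succeeds on all of Model 1 when $I_0(a,b)>1$ [HWX16, FK01]. The loss for $c<b$ is therefore due to the algorithm. For example, with $b=10$ and $c=0$, recovery becomes possible at $a\approx20.9$, while Algorithm 1 needs $a\approx30.3$.

### 2.3 Inconsistency at higher degrees

**Theorem 3.** *Suppose that $np/\log n\to\infty$ and that one of the following holds.*

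1. *$np=n^{o(1)}$, and $n(p+r-2q)\le C\sqrt{n(p+r)\log n}$ for a constant $C\in(0,2)$.*
2. *$p=o(1)$, and $p+r\le(2-\varepsilon)q$ for a constant $\varepsilon>0$.*

*Then on some $\mathcal D\in\mathsf{TSBM}(n,p,q,r)$, Algorithm 1 fails with probability $1-o(1)$.*

We prove Theorem 3 in Appendix A.6. Part 1 shows that Theorem 1 is sharp, for every $r$, when $\log n\ll np\le n^{o(1)}$. Part 2 and Theorem 1 give the critical ratio $p/q=2$ for $r=0$.

### 2.4 Open problems

We do not have a closed form for $I_{\rm vote}$ when $0<\rho<1/6$, and we do not treat the boundary $I=1$. For polynomial degrees we do not determine the second-order term of the threshold, and for constant $p$ we prove no lower bound. Our adversary acts before sampling. The positive results do not cover an adversary who sees the graph.

## 3 Analysis sketch

**The expected Laplacian.** When crossing probabilities vary, the Fiedler vector $u^\star$ of the expected Laplacian need not be close to $\sigma$. It still has the signs of $\sigma$, by the Perron–Frobenius theorem. Its entries can become large as $\rho\to1$. We prove a variance inequality showing that $\|u^\star\|_2^2\le2n$ regardless, and the same inequality gives $I_{\rm vote}\ge(1-\rho^2)I_0$.

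**Entrywise analysis and strong consistency.** We first reveal a graph $H$ of surplus internal edges. The remaining matrix $B$ has entries of variance at most $p$. With $\delta=B\mathbf 1$ and $y=\sigma\circ u$, the eigenvector equation reads
$$(\delta_v-\lambda_2)y_v+(1-p)\sum_{w:\,vw\in H}(y_v-y_w)=\sigma_v(Bu)_v.\tag{3.1}$$
At a vertex minimizing $y$, the sum over $H$ is nonpositive. So $y>0$ as soon as every $\delta_v$ exceeds $\lambda_2$ and every *vote* $\sigma_v(Bu)_v$ is positive. These two requirements give the two exponents. A leave-one-out argument lets us replace $u$ by $u^\star$ in the votes, which then become sums of independent variables.

**Inconsistency.** If $I_{\rm vote}<1$, the adversary makes $u^\star$ uneven and leaves a small set of vertices unhelped. One of them receives a negative vote.

If $I_{\deg}<1$, the adversary lowers the crossing probabilities of a small set. One of its vertices has degree below $nq$, which pulls $\lambda_2$ below $nq$. We show that an eigenvector with the correct signs would be spread out, and would then have eigenvalue essentially at least $nq$.

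### 3.1 Related work

**Entrywise eigenvector analysis.** The leave-one-out method and the first-order approximation of the eigenvector come from Abbe, Fan, Wang and Zhong [AFWZ20]. Deng, Ling and Strohmer [DLS21] adapted them to Laplacians of the SSBM, and [BJK+24] builds on that work. We also take from [DLS21] the idea of bounding $\lambda_3$ by the minimum degree. Their condition (A1) is $I_{\deg}(a,b,b)>1$, which they show follows from $I_0>1$.

**Nonhomogeneous blocks.** Lei, Li and Lou [LLL20] give an $\ell_2$ bound for the Fiedler vector with unrestricted internal probabilities and a constant crossing probability. Balakrishnan, Xu, Krishnamurthy and Singh [BXKS11] study similarity matrices whose entries vary within intervals, under additive subgaussian noise. They establish the sign pattern of the noiseless Fiedler vector, and they use a range restriction that corresponds to $\gamma>0$. Their analysis anticipates part 1 of Lemma A.3, but it does not give thresholds for sparse graphs. Kawamoto and Kabashima [KK15] study localization of eigenvectors at low-degree vertices with methods from statistical physics.

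**Monotone adversaries.** Robustness of semidefinite programming goes back to Feige and Kilian [FK01]. Boppana's eigenvalue optimization algorithm is also robust [SL17]. Both methods solve a convex program, whereas Algorithm 1 computes one eigenvector. A second theorem of [BJK+24] allows adaptive internal insertions at degrees of order at least $\sqrt n$, again with a constant crossing probability.

## A Deferred proofs

**Notation in the proofs.** Unmarked norms are Euclidean or operator norms. We write $P(v)$ for the community of $v$. The symbol $\lesssim$ hides factors that depend only on parameters declared fixed. "With high probability" means with probability $1-o(1)$. In probabilistic statements, $n$ is sufficiently large.

### A.1 Concentration inequalities

**Lemma A.1 (standard facts).**

1. *[LR15, Theorem 5.2] Fix $c_0,D>0$. If a graph has independent edges with probabilities at most $p$, and $np\ge c_0\log n$, then $\|A-\mathbb EA\|\lesssim\sqrt{np}$ with probability at least $1-n^{-D}$.*
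2. *[BLM13, Theorem 6.10] If $f$ is a convex $K$-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr[f>\mathbb Ef+Kt]\le e^{-t^2/2}$ for $t>0$.*
3. *(Chernoff) If $\xi\in[0,1]$, then $\mathbb Ee^{t\xi}\le\exp((e^t-1)\mathbb E\xi)$ for all real $t$. A sum of independent such variables with mean $\mu$ is at most $x$ with probability at most $e^{-h(\mu,x)}$. For $0\le x\le\mu$ we have $h(\mu,x)\ge(\mu-x)^2/(2\mu)$.*
4. *(Le Cam) A sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum p_i^2$ of the Poisson law with the same mean.*
5. *(Gärtner–Ellis, [DZ98, Theorem 2.3.6]) Suppose $\log\mathbb Ee^{-tY_n}/\log n\to-\Psi(t)$ for all real $t$, with $\Psi$ finite and differentiable. Let $\Phi(x)=\sup_t(\Psi(t)-tx)$. Then $\Pr[Y_n<x'\log n]\ge n^{-\Phi(x)-o(1)}$ whenever $x<x'$.*

We also use a form of Bennett's inequality with a free parameter.

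**Lemma A.2.** *Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$ and variance at most $p$. For a fixed vector $x$ and $\theta,\tau>0$, with probability at least $1-2e^{-\tau}$,*
$$|\langle\xi,x\rangle|\le\sqrt{2e^\theta p\tau}\,\|x\|+\tau\|x\|_\infty/\theta.$$

*Proof.* We have $e^z\le1+z+e^\theta z^2/2$ for $|z|\le\theta$. So for $0<t\le\theta/\|x\|_\infty$, Markov's inequality gives $|\langle\xi,x\rangle|\le\tau/t+e^\theta pt\|x\|^2/2$ with the stated probability. Take $t$ to be the smaller of $\theta/\|x\|_\infty$ and $\sqrt{2\tau/(e^\theta p)}/\|x\|$. ∎

### A.2 The Fiedler vector of the expected Laplacian

**Lemma A.3.** *Let $\gamma>0$ and let $X$ be admissible of order $n=2m$. Then $\lambda_2(L(X))\le nq$, and this eigenvalue is simple on $\mathbf 1^\perp$. There is a calibrated Fiedler vector $u$. With $y=\sigma\circ u$ and $z=y-\mathbf 1$, the following hold.*

1. *For all $v$, we have $y_v>0$ and $-\dfrac{2\rho}{1+2\rho}\le z_v\le\dfrac{2\rho}{1-\rho}$.*
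2. *The quantity $Z=\|z\|^2/m$ satisfies $Z\le\min\Big\{2,\dfrac{\rho^2}{1-\rho^2}\Big\}$. In particular, $\|u\|^2=n+mZ\le2n$.*

*Proof.* All entries of $X$ are at least $r$, so $\lambda_2\ge nr$. The test vector $\sigma$ gives $\lambda_2\le nq$.

The matrix $L(X)+\frac{p+q}2\mathbf 1\mathbf 1^\top$ agrees with $L(X)$ on $\mathbf 1^\perp$. Its eigenvalue on $\mathbf 1$ exceeds $nq$, so its smallest eigenvalue is $\lambda_2$. After conjugation by $\operatorname{diag}(\sigma)$, all its off-diagonal entries are negative. By Perron–Frobenius, the smallest eigenvalue is simple and we may take $y>0$. Rescaling makes $u$ calibrated.

Let $\beta=q-r$ and write $\lambda_2=m(2r+\nu)$ with $\nu\in[0,2\beta]$. The eigenvector equation is
$$\operatorname*{avg}_{w\in P(v)}X_{vw}(y_v-y_w)+\operatorname*{avg}_{w\notin P(v)}X_{vw}(y_v+y_w)=(2r+\nu)y_v.\tag{A.1}$$
At a maximum of $y$ it gives $p(y_v-1)+r(y_v+1)\le2qy_v$. At a minimum it gives $p(y_v-1)+q(y_v+1)\ge2ry_v$. These rearrange to part 1.

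For part 2, define $F_{vw}=(X_{vw}-r)(y_v+y_w)$ on $P_1\times P_2$. By (A.1), the average of $F$ over the row or column indexed by $v$ is $\nu-g_v$, where
$$g=kz+L'z,\qquad k=p-r-\nu>0,$$
and $L'\succeq0$ is the Laplacian of the internal weights $(X_{vw}-p)/m$. The vector $g$ sums to zero on each community. It satisfies $\langle g,z\rangle\ge k\|z\|^2$ and $\|g\|\ge k\|z\|$.

The orthogonal projection of $F$ onto functions of the form $f_1(v)+f_2(w)$ is $\nu-g_v-g_w$. Hence
$$\operatorname{avg}F^2\ge\nu^2+\|g\|^2/m\ge\nu^2+k^2Z.$$
On the other hand, $0\le F_{vw}\le\beta(2+z_v+z_w)$, so
$$\operatorname{avg}F^2\le\beta\operatorname{avg}\big[F_{vw}(2+z_v+z_w)\big]=\beta\big(2\nu-\langle g,z\rangle/m\big)\le\beta(2\nu-kZ).$$
Put $x=2\beta-\nu\in[0,2\beta]$, so that $k=\gamma+x$. The last two displays give
$$Z\le\frac{x(2\beta-x)}{(\gamma+x)(\gamma+\beta+x)}\le2.$$
Finally, $x(2\beta-x)\le\beta^2$ and $2x(2\beta-x)\le\beta(\beta+2x)$. Therefore
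$$x(2\beta-x)\,\gamma(\gamma+2\beta)\le\beta^2\big(\gamma^2+\gamma(\beta+2x)\big)\le\beta^2(\gamma+x)(\gamma+\beta+x).$$
This shows $Z\le\beta^2/(\gamma(\gamma+2\beta))=\rho^2/(1-\rho^2)$. ∎

**Lemma A.4.** *Let $q>0$, $\gamma>0$ and $t_0=\frac12\log(p/q)$. Every admissible $X$ satisfies $\Psi_X\big((1-\rho^2)t_0\big)\ge(1-\rho^2)I_0$.*

*Proof.* Let $t=(1-\rho^2)t_0$ and $\tau=\rho^2t_0$. Then $I_0=\sqrt{pq}\,(\cosh t_0-1)$ and
$$\Psi_X(t)=\sqrt{pq}\,(\cosh t_0-Q/2),\qquad Q=\operatorname*{avg}_{P_1}e^{\tau-tz_w}+e^{-\tau}\operatorname*{avg}_{P_2}e^{tz_w}.$$
We claim that $2\rho t_0\le\log2$. This is trivial for $\rho=0$. Otherwise $\rho\le q/(p-q)$ gives $2\rho t_0\le\rho\log(1+1/\rho)\le\log2$. By Lemma A.3,
$$tz_w\le2\rho(1+\rho)t_0\le\log4,\qquad \max\{\tau,\tau-tz_w\}\le\rho t_0\,\frac{2+\rho}{1+2\rho}\le\log2.$$
Taylor's theorem now gives $e^{\tau-tz_w}\le e^\tau(1-tz_w)+t^2z_w^2$. Also $e^x\le1+x+x^2$ for $x\le\log4$. Since $z$ has mean zero on each community,
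$$Q\le2\cosh\tau+t^2Z\le2+2\rho^4(\cosh t_0-1)+\rho^2(1-\rho^2)t_0^2\le2+2\rho^2(\cosh t_0-1).$$
Substituting this bound proves the lemma. ∎

*Proof of Proposition 2.2.* The lower bound in part 1 is Lemma A.4. By Jensen's inequality,
$$\Psi_X(t)\le\tfrac12\big(p+q-pe^{-t}-qe^t\big)\le I_0.\tag{A.2}$$
The middle expression is negative outside $[0,\log(p/q)]$, so the supremum of $\Psi_X$ over $\mathbb R$ is attained in that interval. If $r<q$, choose $X$ whose crossing row sums are not all equal. By (A.1), $y\ne\mathbf 1$. Then Jensen's inequality is strict for $t>0$, and $\sup\Psi_X<I_0$.

For the other parts, let $x=(p-q)/(2q)$, $\phi=1-\rho$ and $\ell=\sqrt{1+2x}$. Then
$$I_{\deg}/q=\phi x-\log(1+\phi x),\qquad I_0/q=1+x-\sqrt{1+2x}.$$
Both vanish at $x=0$. For fixed $\phi$, the ratio of their derivatives in $x$ is
$$\frac{\phi^2\ell(\ell+1)}{2-\phi+\phi\ell^2}.$$
If $\rho=0$, this ratio is at least $1$. Then $I_{\deg}\ge I_0=I_{\rm vote}$, which is part 3.

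The ratio is at most $1-\rho^2$ exactly when $\phi\rho\ell^2-\phi\ell+(1+\rho)^2\ge0$. This holds for all $\ell$ if $1-\rho\le4\rho(1+\rho)^2$, which is true for $\rho\ge1/6$. Then $I_{\deg}\le(1-\rho^2)I_0\le I_{\rm vote}$, which is part 2. ∎

### A.3 Eigenvector perturbations

The following is the Davis–Kahan bound for calibrated vectors.

**Lemma A.5.** *Let $M$ be the Laplacian of nonnegative weights, with $\lambda_2(M)<\lambda_3(M)$. Let $x$ be calibrated, let $\mu<\lambda_3(M)$, and put $\omega=\|Mx-\mu x\|/(\lambda_3(M)-\mu)$. If $\omega<\sqrt n$, then $M$ has a calibrated Fiedler vector. Whenever $M$ has a calibrated Fiedler vector $u$,*
$$\|u-x\|\le\omega\big(1+\|u\|/\sqrt n\big).$$

*Proof.* Write $x=x'+x''$, where $x'$ is the projection onto the Fiedler direction. Since $x\perp\mathbf 1$, expanding in eigenvectors gives $\|x''\|\le\omega$. Hence $|\langle x',\sigma\rangle-n|\le\omega\sqrt n$. If $\omega<\sqrt n$, then $\langle x',\sigma\rangle\ne0$, which proves the first claim. If $x'=\alpha u$, the same inequality gives $|1-\alpha|\le\omega/\sqrt n$. Now use $u-x=(1-\alpha)u-x''$. ∎

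### A.4 Leave-one-out and bootstrap

We sample the graph in two rounds. First, put each internal pair in a graph $H$ independently with probability $(p_{vw}-p)/(1-p)$, read as $1$ if $p=1$. These pairs are edges. Second, sample each other internal pair with probability $p$, and each crossing pair with probability $p_{vw}$. In this subsection and the next, we condition on $H$.

Let $B$ equal $p$ on the diagonal and on the pairs of $H$, and equal $A$ elsewhere. With $A_H$ the adjacency matrix of $H$,
$$L=L(B)+(1-p)L(A_H).$$
This gives (3.1), with $\delta=B\mathbf 1$. Let $B^\star=\mathbb EB$ and $W=B-B^\star$. All internal entries of $B^\star$ equal $p$. The matrix $W$ is the centered adjacency matrix of a graph with edge probabilities at most $p$.

The matrix $X_H=B^\star+(1-p)A_H$ is admissible. Let $L^\star=L(X_H)$, so that $L=L^\star+L(W)$. Let $u^\star$ be the calibrated Fiedler vector of $L^\star$.

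Finally, obtain $B^\circ$ from $B$ by keeping each crossing edge $vw$ independently with probability $r/p_{vw}$. Then $\mathbb EB^\circ$ has internal entries $p$ and crossing entries $r$. Put
$$s=\sqrt{np\log n},\qquad\kappa=n(p-q).$$

**Lemma A.6.** *Fix $\varepsilon,D>0$, and suppose $np\ge\log n$ and $n\gamma\ge2\varepsilon s$. Let $\mathcal G$ be the event that all row sums of $B^\circ$ are at least $nq+\varepsilon s$. For every $H$, outside an event of probability $O(n^{-D})$, the event $\mathcal G$ implies the following. We have $\lambda_2(L)<\lambda_3(L)$, there is a calibrated Fiedler vector $u$ of $L$, and*
$$\min_v\delta_v-\lambda_2(L)\ge\frac{\varepsilon s}2,\qquad\|B(u-u^\star)\|_\infty\lesssim\frac{\kappa}{\log\log n}.$$

*Proof.* We have $\log n\le s\lesssim\kappa\le np$. By Lemma A.3, $\|u^\star\|^2\le2n$ and $\|u^\star\|_\infty\le2/(1-\rho)\lesssim\kappa/s$.

Let $W_v$ be row $v$ of $W$, and let $W^{(v)}$ be $W$ with row and column $v$ set to zero. Let $L^{(v)}=L^\star+L(W^{(v)})$, which is a Laplacian of nonnegative weights. Let $u^{(v)}$ be its calibrated Fiedler vector if this exists and is unique, and $u^\star$ otherwise. Then $u^{(v)}$ is independent of $W_v$.

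*Step 1: concentration.* Outside an event of probability $O(n^{-D})$, the following hold for all $v$:
$$\|W\|+\|B^\circ-\mathbb EB^\circ\|\lesssim\sqrt{np},\qquad\|W\mathbf 1\|_\infty\lesssim s,\qquad\|Wu^\star\|_\infty\lesssim\kappa,\tag{A.3}$$
$$|\langle W_v,u^{(v)}-u^\star\rangle|\lesssim\sqrt p\,(\log n)^{3/4}\|u^{(v)}-u^\star\|+\frac{\log n}{\log\log n}\|u^{(v)}-u^\star\|_\infty,\tag{A.4}$$
$$\|L(W)u^\star\|+\|L(W^{(v)})u^\star\|\lesssim n\sqrt p.\tag{A.5}$$
For (A.3), use Lemma A.1(1), and Lemma A.2 with $\theta=1$ and $\tau=(D+1)\log n$. For (A.4), condition on $W^{(v)}$ and use Lemma A.2 with $\theta=\frac12\log\log n$.

For (A.5), write
$$L(W)u^\star=\sum_{i<j}W_{ij}(u^\star_i-u^\star_j)(e_i-e_j),$$
and recall that $\sum_{i<j}(x_i-x_j)^2\le n\|x\|^2$ for every $x$. This gives $\mathbb E\|L(W)u^\star\|^2\le2pn\|u^\star\|^2\le4n^2p$. Pairing with unit vectors shows that $\|L(W)u^\star\|$ is a convex function of the $W_{ij}$ with Lipschitz constant at most
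$$2\sqrt n\,\|u^\star\|_\infty\lesssim n\sqrt{p/\log n}.$$
Now apply Lemma A.1(2). The same argument applies to each $W^{(v)}$.

The rest of the proof is deterministic. Assume $\mathcal G$ and (A.3)–(A.5).

*Step 2: eigenvalues.* We claim that each $M\in\{L\}\cup\{L^{(v)}:v\in V\}$ satisfies
$$\lambda_2(M)\le nq+\varepsilon s/4,\qquad\lambda_3(M)\ge nq+3\varepsilon s/4.\tag{A.6}$$
Since $\sigma^\top L(W)\sigma=\mathbf 1^\top W\mathbf 1-\sigma^\top W\sigma$ and $\|W^{(v)}\|\le\|W\|$, the test vector $\sigma$ gives $\lambda_2(M)\le nq+2\|W\|$. This suffices because $\sqrt{np}=o(s)$.

Next, $L\succeq L(B^\circ)$, and $\mathbb EB^\circ$ vanishes on $\{\mathbf 1,\sigma\}^\perp$. Every unit vector $x$ in that subspace therefore satisfies
$$x^\top Lx\ge nq+\varepsilon s-\|B^\circ-\mathbb EB^\circ\|.$$
The min-max principle gives the bound on $\lambda_3(L)$. For $L^{(v)}$, repeat the argument with row and column $v$ of $B^\circ$ replaced by their means. Row $v$ then sums to $m(p+r)\ge nq+\varepsilon s$, and every other row sum changes by at most $1$. This proves (A.6).

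Since $\delta\ge B^\circ\mathbf 1$ entrywise, we also get $\delta_v-\lambda_2(L)\ge\varepsilon s/2$ for all $v$.

*Step 3: Euclidean bounds.* Apply Lemma A.5 to each $M$, with $x=u^\star$ and $\mu=\lambda_2(L^\star)\le nq$. By (A.5) and (A.6), $\omega\lesssim\sqrt{n/\log n}$. So the calibrated Fiedler vectors $u$ and $u^{(v)}$ exist, have norm at most $2\sqrt n$, and satisfy
$$\|u-u^\star\|+\|u^{(v)}-u^\star\|\lesssim\sqrt{n/\log n}.\tag{A.7}$$
The vector $u-u^\star$ sums to zero on each community. Hence
$$|(B^\star(u-u^\star))_v|=\Big|\sum_{w\notin P(v)}(p_{vw}-q)(u_w-u^\star_w)\Big|\le(q-r)\sqrt n\,\|u-u^\star\|\lesssim\frac\kappa{\sqrt{\log n}}.\tag{A.8}$$
It remains to bound $R=\|W(u-u^\star)\|_\infty$.

*Step 4: bootstrap.* Since $\sigma\circ u^\star>0$, each $\sigma_v(B^\star u^\star)_v$ lies between $m(p-q)$ and $m(p-r)\le\kappa$. With (A.3) and (A.8), this gives $\|Bu\|_\infty\lesssim\kappa+R$.

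At a vertex maximizing $|y_v|$, the two terms on the left of (3.1) cannot have opposite signs. Therefore
$$\|u\|_\infty\lesssim(\kappa+R)/s.$$
The vector $(L-L^{(v)})u$ has entry $(W\mathbf 1)_vu_v-(Wu)_v$ at $v$, and entry $W_{vw}(u_w-u_v)$ at each $w\ne v$. By (A.3), its norm is
$$\lesssim s\|u\|_\infty+\kappa+R+\sqrt{np}\,\|u\|_\infty\lesssim\kappa+R.$$
Lemma A.5, with $M=L^{(v)}$, $x=u$ and $\mu=\lambda_2(L)$, gives $\|u^{(v)}-u\|\lesssim(\kappa+R)/s$. By the triangle inequality, $\|u^{(v)}-u^\star\|_\infty\lesssim(\kappa+R)/s$ as well. Using (A.4) and (A.7),
$$\begin{aligned}|\langle W_v,u-u^\star\rangle|&\le\|W\|\,\|u-u^{(v)}\|+|\langle W_v,u^{(v)}-u^\star\rangle|\\&\lesssim\frac{\kappa+R}{\sqrt{\log n}}+\frac s{(\log n)^{1/4}}+\frac{\log n}s\cdot\frac{\kappa+R}{\log\log n}\lesssim\frac{\kappa+R}{\log\log n}.\end{aligned}$$
Maximizing over $v$ and rearranging gives $R\lesssim\kappa/\log\log n$. Together with (A.8), this proves the lemma. ∎

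### A.5 Strong consistency of unnormalized spectral bisection

#### A.5.1 A sufficient condition for exact recovery

**Lemma A.7.** *Under the assumptions of Lemma A.6, there is $\eta_n=O(1/\log\log n)$ such that, given any $H$, Algorithm 1 fails with probability at most*
$$n\,e^{-h(m(p+r),\,nq+\varepsilon s)}+\sum_v\Pr\big[\sigma_v(Bu^\star)_v\le\eta_n\kappa\big]+O(n^{-D}).$$
*For each $v$ and each $t\ge0$,*
$$\Pr\big[\sigma_v(Bu^\star)_v\le\eta_n\kappa\big]\le\exp\big(t\eta_n\kappa-n\Psi_{X_H}(t)\big),\tag{A.9}$$
*where the community of $v$ plays the role of $P_1$ in $\Psi_{X_H}$.*

*Proof.* By Lemma A.1(3), the first term bounds $\Pr[\mathcal G^c]$. Choose $\eta_n$ so that Lemma A.6 gives $\|B(u-u^\star)\|_\infty\le\eta_n\kappa$. Outside the events counted in the bound, $\sigma_v(Bu)_v>0$ and $\delta_v>\lambda_2$ for all $v$. At a vertex minimizing $y$, equation (3.1) gives $(\delta_v-\lambda_2)y_v\ge\sigma_v(Bu)_v>0$. So $y>0$, and the output is correct.

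For (A.9), let $y^\star=\sigma\circ u^\star>0$. Lemma A.1(3) and the bound $p_{vw}\le q$ on crossing pairs give
$$\log\mathbb Ee^{-t\sigma_v(Bu^\star)_v}\le p\sum_{w\in P(v)}(e^{-ty^\star_w}-1)+q\sum_{w\notin P(v)}(e^{ty^\star_w}-1)=-n\Psi_{X_H}(t).$$
Now apply Markov's inequality. ∎

#### A.5.2 Proof of Theorem 1

Since $\gamma\le p$, the gap condition implies $np\ge4\log n$. It also implies $n\gamma\ge2s$. Apply Lemma A.7 with a fixed $\varepsilon\in(0,1)$ and $D=C^2$.

Let $\mu=m(p+r)$. Then $\mu-nq=n\gamma/2\ge\frac C2\sqrt{2\mu\log n}$ and $s\le\sqrt{2\mu\log n}$. So the first term in Lemma A.7 is at most $n^{1-(C/2-\varepsilon)^2}$.

For the votes, let $q'=\max\{q,p/16\}$, and use primes for quantities computed from $(p,q',r)$. The matrix $X_H$ is admissible for these parameters, and $\gamma'>0$. Replacing $q$ by $q'$ can only decrease $\Psi_{X_H}(t)$ for $t\ge0$. Let
$$t=(1-\rho'^2)t_0',\qquad J=(1-\rho'^2)I_0'.$$
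Lemma A.4 gives $\Psi_{X_H}(t)\ge J$. Since $t_0'\le\log4$,
$$t(p-q)\le\tfrac{16}{15}\,t(p-q')=\tfrac{32}{15}\,t_0'\coth(t_0'/2)\,J\lesssim J.$$
So the right side of (A.9) is at most $e^{-(1-o(1))nJ}$.

We claim that $J\ge\gamma^2/(4(p+r))$. If $q'=p/16$, then $\rho'\le1/15$ and $I_0'=9p/32$. So $J\ge p/4$, which suffices. If $q'=q$, then $p+r\ge(1-\rho)(p+q)$, and
$$\frac{\gamma^2}{4(p+r)}\le(1-\rho)\frac{(p-q)^2}{4(p+q)}\le(1-\rho)I_0\le J.$$
Hence $nJ\ge\frac{C^2}4\log n$. For every $H$, the failure probability is at most $n^{1-(C/2-\varepsilon)^2+o(1)}$. Average over $H$ and let $\varepsilon\to0$. ∎

#### A.5.3 Proof of Theorem 2, part 1

Since $1<I_{\deg}(a,b,c)\le a/2$, we have $np\ge\log n$. Choose $\varepsilon>0$ with $h\big(\frac{a+c}2,b+\varepsilon\sqrt a\big)>1$. Then $n\gamma\ge2\varepsilon s$, and the first term in Lemma A.7 is $n^{-\Omega(1)}$.

In (A.9), take the $t$ that maximizes $\Psi_{X_H}$. By (A.2), it is at most $\log(a/b)$. By homogeneity, each summand is then at most $n^{-I_{\rm vote}(a,b,c)+o(1)}$, uniformly in $H$. Their sum is $n^{-\Omega(1)}$. ∎

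### A.6 Inconsistency of unnormalized spectral bisection

If Algorithm 1 succeeds, then $L$ has a calibrated Fiedler vector $u$ with $y=\sigma\circ u\ge0$. In each example below, we show that with high probability there is no such vector.

#### A.6.1 The low-degree example

Choose $S\subset P_1$, a probability $r'\in[r,q]$ and a constant $\Lambda\ge1$. Use the following edge probabilities.

| | $S$ | $P_1\setminus S$ | $P_2$ |
|---|---|---|---|
| $S$ | $p$ | $p$ | $r'$ |
| $P_1\setminus S$ | $p$ | $p$ | $q$ |
| $P_2$ | $r'$ | $q$ | $\Lambda p$ |

Write $A=A_{\rm in}+A_{\rm out}$ for the internal and crossing parts. Let $d_v$ be the degree of $v$ and $d^{\rm out}_v$ its crossing degree. The test vectors $e_v-\mathbf 1/n$ give Fiedler's bound
$$\lambda_2\le\tfrac n{n-1}\min_vd_v.\tag{A.10}$$
For a calibrated Fiedler vector, the eigenvector equation and its inner product with $\sigma$ give
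$$(d_v-\lambda_2)y_v+(A_{\rm out}y)_v=(A_{\rm in}y)_v,\tag{A.11}$$
$$n\lambda_2=2\sum_vd^{\rm out}_vy_v.\tag{A.12}$$
Let $y_T$ denote $y$ with the entries outside $T$ set to zero. When $np\gtrsim\log n$, Lemma A.1(1) and $\sum_{v\in P_i}y_v=m$ give, with high probability,
$$\|A_{\rm in}y_{P_i}\|\lesssim np\sqrt n+\sqrt{np}\,\|y_{P_i}\|\qquad(i=1,2).\tag{A.13}$$

**Lemma A.8.** *Fix $\varepsilon>0$ and $\eta\in(0,1)$. Suppose that $\log n\lesssim np\le n^{o(1)}$, that $|S|=\lceil n^{1-\eta}\rceil$, and that $\Lambda$ is a sufficiently large constant. Assume the following.*

1. *A Poisson variable of mean $m(p+r')$ is at most $nq-\varepsilon s$ with probability at least $n^{-1+2\eta}$.*
2. *With high probability, every vertex of $P_1$ of degree at most $nq$ has a crossing neighbor.*

*Then Algorithm 1 fails with high probability.*

*Proof.* For $v\in S$, the numbers of neighbors outside $S$ are independent and have mean at most $m(p+r')$. We have $np^2=n^{-1+o(1)}$. By Lemma A.1(4) and assumption 1, each of these numbers is at most $nq-\varepsilon s$ with probability at least $\frac12n^{-1+2\eta}$. So with high probability this happens for some $v\in S$.

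A vertex of $S$ has $j$ or more neighbors in $S$ with probability at most $(|S|p)^j$. So with high probability every vertex of $S$ has $O(1)$ neighbors in $S$. By (A.10),
$$\lambda_2\le nq-\varepsilon s/2.\tag{A.14}$$

Define
$$U=\{v:d_v\le nq\},\qquad T=\{v:2d^{\rm out}_v<nq-\varepsilon s/4\}.$$
For large $\Lambda$, Chernoff's bound gives $U\subset P_1$ with high probability. A vertex outside $S$ has expected crossing degree $mq-o(1)$, so it lies in $T$ with probability at most $n^{-\Omega(1)}$. By Markov's inequality, $|T|\le n^{1-\Omega(1)}$ with high probability.

Assume all these events, and suppose $y\ge0$. For $v\notin U$, both terms on the left of (A.11) are nonnegative, and $d_v-\lambda_2\ge\varepsilon s/2$. On $P_2$, this and (A.13) give
$$s\|y_{P_2}\|+\|A_{\rm out}y_{P_1}\|\lesssim np\sqrt n+\sqrt{np}\,\|y_{P_2}\|.$$
Since $\sqrt{np}=o(s)$, we get $\|A_{\rm out}y_{P_1}\|\lesssim np\sqrt n$. By assumption 2 and $y\ge0$,
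$$\|y_U\|^2\le\sum_{v\in P_1}d^{\rm out}_vy_v^2\le\|A_{\rm out}y_{P_1}\|^2.$$
On $P_1\setminus U$, equations (A.11) and (A.13) give $s\|y_{P_1\setminus U}\|\lesssim np\sqrt n+\sqrt{np}\,\|y_{P_1}\|$. Combining these three estimates yields
$$\|y\|\lesssim np\sqrt n=n^{1/2+o(1)}.$$
Hence $\sum_{v\in T}y_v\le\sqrt{|T|}\,\|y\|\le n^{1-\Omega(1)}$, while $\sum_vy_v=n$. By (A.12),
$$\lambda_2\ge(nq-\varepsilon s/4)(1-n^{-\Omega(1)})=nq-\varepsilon s/4-o(1).$$
This contradicts (A.14). ∎

To check assumption 1, we use Stirling's formula. For integers $1\le j\le\mu$, it gives
$$\Pr[\operatorname{Poi}(\mu)=j]=\Theta(j^{-1/2})\,e^{-h(\mu,j)}.\tag{A.15}$$

#### A.6.2 Proof of Theorem 2, part 2

Increasing $a$ shrinks the family, so we may increase $a$ when constructing an example.

**Case 1: $I_{\deg}(a,b,c)<1$.** By continuity, there is $c'\in[c,b]$ with $c'>0$ and $I_{\deg}(a,b,c')<1$. Let $a_0>a$ solve $I_{\deg}(a_0,b,c')=1$. Since $\partial_\mu h(\mu,b)<1$, we have $h(a_0/2,b)+c'/2>1$. Increase $a$ to a value just below $a_0$, so that
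$$0<h\Big(\frac{a+c'}2,b\Big)<1<h\Big(\frac a2,b\Big)+\frac{c'}2.$$
Take $r'=c'\log n/n$. By (A.15), assumption 1 of Lemma A.8 holds for small $\varepsilon$ and $\eta$.

A vertex of $P_1$ has no crossing neighbor with probability at most $n^{-c'/2}$. Independently, its internal degree is at most $nq$ with probability at most $n^{-h(a/2,b)+o(1)}$. A union bound gives assumption 2, so Lemma A.8 applies.

**Case 2: $I_{\rm vote}(a,b,c)<1\le I_{\deg}(a,b,c)$.** Fix a matrix $X$ of order $2k$, admissible for $(a,b,c)$, with $\sup\Psi_X<1$. Add a small constant to $a$ and to the internal entries of $X$. Then $I_{\deg}>1$. The calibrated Fiedler vector $x$ of $L(X)$ varies continuously, because its eigenvalue is simple on $\mathbf 1^\perp$. So $\sup\Psi_X<1$ still holds.

The function $\Phi(\xi)=\sup_{t\in\mathbb R}(\Psi_X(t)-t\xi)$ is finite and convex on $\mathbb R$, hence continuous. Also $\Phi(0)<1$. Choose $\zeta,\eta>0$ with $\Phi(-2\zeta)<1-2\eta$.

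Split each community into $k$ blocks of size $N=\lfloor(m-n^{1-\eta})/k\rfloor$ and a remainder. Let $S$ be the remainder in $P_1$. A pair with endpoints in blocks $i$ and $j$ has probability $X_{ij}\log n/n$. A pair meeting a remainder has probability $p$ if it is internal and $q$ if it is crossing. Let $\bar u$ equal $x_i$ on block $i$, and $\sigma$ on the remainders. This vector is calibrated.

We first compare $\bar u$ with $u^\star$, which depends on $H$. Let $\mu=\lambda_2(L(X))\,N\log n/n\le nq$, and let $\bar L$ be the unconditional expectation of $L$. The entries of $\bar L\bar u-\mu\bar u$ are $O(n^{-\eta}\log n)$ on the blocks and $O(\log n)$ on the remainders. The variance computation used for (A.5) gives $\mathbb E\|(L^\star-\bar L)\bar u\|^2=O(n\log n)$. So with high probability over $H$,
$$\|L^\star\bar u-\mu\bar u\|\le\sqrt n\,(\log n)^{3/4}.$$
Since $L^\star\succeq L(\mathbb EB^\circ)$, we have $\lambda_3(L^\star)\ge m(p+r)=nq+\Omega(\log n)$. Lemma A.5 gives $\|u^\star-\bar u\|\lesssim\sqrt n\,(\log n)^{-1/4}$. Both vectors have bounded entries, by Lemma A.3.

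Apply Cauchy–Schwarz to the rows of $B^\star$, and Lemma A.2 with $\theta=\frac14\log\log n$ to the rows of $W$. This gives $\|B(u^\star-\bar u)\|_\infty=o(\log n)$ with high probability. Since $I_{\deg}>1$, the conclusion of Lemma A.6 also holds with high probability, as in Appendix A.5.3. Thus $\|B(u-\bar u)\|_\infty=o(\log n)$.

No edge of $H$ meets $S$. With high probability, every vertex of $S$ has $O(1)$ neighbors in $S$. So (3.1) gives, uniformly over $v\in S$,
$$(\delta_v-\lambda_2)y_v=Y_v+o(\log n),\qquad Y_v=\sum_{w\notin S}A_{vw}\bar u_w.$$
The variables $Y_v$ for $v\in S$ are independent and identically distributed. For each real $t$,
$$\log\mathbb Ee^{-tY_v}=\sum_{w\notin S}\log\big(1+p_{vw}(e^{-t\bar u_w}-1)\big)=(-\Psi_X(t)+o(1))\log n.$$
By Lemma A.1(5), $\Pr[Y_v<-\zeta\log n]\ge n^{-1+2\eta}$. Since $|S|\ge n^{1-\eta}$, this event occurs for some $v\in S$ with high probability. For that vertex $y_v<0$, because $\delta_v>\lambda_2$. The calibrated Fiedler vector is unique, so the algorithm fails. ∎

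#### A.6.3 Proof of Theorem 3

**Part 1.** The hypothesis gives $2q\ge(1-o(1))p$, so $r'=\max\{r,4\log n/n\}$ is at most $q$. With this choice, every vertex of $P_1$ has a crossing neighbor with high probability. This is assumption 2 of Lemma A.8.

Let $\mu=m(p+r')$. Then $\mu\le nq+(C/2+o(1))\sqrt{2\mu\log n}$. Fix $\vartheta\in(C/2,1)$ and let $j=\lfloor\mu-\vartheta\sqrt{2\mu\log n}\rfloor$. Then $j\le nq-\varepsilon s$ for some fixed $\varepsilon>0$. Since $\mu/\log n\to\infty$, we have $h(\mu,j)=(\vartheta^2+o(1))\log n$. By (A.15) and $j\le n^{o(1)}$, assumption 1 holds for any fixed positive $\eta<(1-\vartheta^2)/2$. So Lemma A.8 applies.

**Part 2.** Use the low-degree example with $S=\{v_0\}$, $\Lambda=1$ and $r'=r+\varepsilon q/2$. We have $r'\le q$, because $r\le(2-\varepsilon)q-p\le(1-\varepsilon)q$. Also $q\ge p/2$. All expected internal and crossing degrees are therefore $\gg\log n$. With high probability, all these degrees are within a factor $1+o(1)$ of their means.

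Applying (A.10) at $v_0$ gives $\lambda_2\le(1-\varepsilon/5)nq$. Every $w\in P_2$ has $d_w\ge(1-o(1))nq$, so $d_w-\lambda_2\gtrsim np$.

Suppose $y\ge0$. Then (A.11) and (A.13) give $\|y_{P_2}\|\lesssim\sqrt n$. Applying (A.11) at a crossing neighbor $w$ of $v_0$ gives
$$y_{v_0}\le(A_{\rm in}y)_w\le\sqrt{d_w}\,\|y_{P_2}\|\lesssim n\sqrt p=o(n).$$
Every other vertex has $2d^{\rm out}_v\ge(1-o(1))nq$. So (A.12) gives $\lambda_2\ge(1-o(1))nq$, a contradiction. ∎
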